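# Stationary Equilibria of Markov Games with Spectral Risk Aversion Are Generically Pure and Exponentially Rare

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the finite discounted Markov games of Huang, Hai and Haskell, in which a nested risk measure is applied jointly to the players' randomized actions and to the state transition. We take the risk measures to be spectral, a class that includes conditional value-at-risk (CVaR). For almost all costs and transition probabilities, we prove that no risk-averse player randomizes in any stationary equilibrium.

We then draw a game with $N$ states uniformly at random. If at most one player is risk-neutral, a stationary equilibrium exists with probability $\pi^{N+o(N)}$, where $\pi$ is the probability that a random one-shot game has a pure equilibrium. For two players with two actions each, $\pi=7/8$, whatever the discount factor and however slight the risk aversion. If some player is risk-averse, even stationary $\varepsilon$-equilibria are exponentially rare, for an $\varepsilon>0$ independent of $N$. Finally, the queuing game used to illustrate the model has no stationary equilibrium when the router minimizes CVaR at any positive level.

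## 1 Introduction

Every finite discounted Markov game with risk-neutral players has an equilibrium in stationary strategies [6]. Randomization is essential to this theorem, since pure equilibria often fail to exist.

Huang, Hai and Haskell [11] proposed a risk-aware version of these games. In each round, a player applies a risk measure to a cost-to-go that depends on the random actions of all players and on the random next state. Their Theorem 1 asserts that stationary equilibria exist for a class of risk measures containing CVaR. In this paper, we determine how much of that assertion can be retained for spectral risk measures. When all players are risk-averse, almost every game has only the equilibria that it would have if randomization were forbidden.

**Risk Preferences.** A player who is not an expected utility maximizer may refuse to mix two equally good lotteries, and equilibria may then fail to exist [2, 3, 5, 16]. The closest work to ours is by Mavronicolas and Monien [14]. They show that CVaR is concave in the probabilities, that a particular $2\times2$ game has no CVaR equilibrium, and that deciding existence is NP-hard.

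A one-shot game is a Markov game with one state, so their example already shows that [11, Theorem 1] cannot hold as stated. The step that fails is [11, Lemma 6], which places the risk envelope of a mixture inside the union of two envelopes.

A counterexample leaves open whether the failure is exceptional. CVaR is piecewise linear in the probabilities, so it is indifferent to many mixtures. Indeed, every two-player game with only two cost values has a CVaR equilibrium [7]. As far as we know, generic purity of CVaR equilibria is new even for one-shot games.

**Generic/Random Games.** Generic finiteness and regularity of risk-neutral equilibria are established in [10] for one-shot games and in [4, 9] for Markov games. We borrow from this literature the device of solving the equilibrium equations for the costs. The probability that a random bimatrix game has a pure equilibrium is computed in [8]. Recent work on risk-aware learning secures existence by excluding a player's own randomization from the risk measure [12, 15]. Our results quantify what happens without that exclusion.

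**Contributions of This Work.** All results concern stationary strategies and spectral risk measures.

1. Under a non-resonance condition on the transition kernel, we show that for almost all costs a risk-averse player randomizes only where her risk equals her worst possible cost-to-go. If the kernel also has full support, she never randomizes. Examples show that neither condition on the kernel can be dropped.
2. For uniformly random games with at most one risk-neutral player, we find the exact exponential rate at which the probability of existence decays. With at least one risk-averse player, we also give a lower bound, independent of the number of states, on the error of every approximate equilibrium of a typical game.
3. We show that the queuing game of [11] has no equilibrium at any of the CVaR levels used in its Experiment I.

## 2 Risk-aware Markov Games

A game has finite sets of players $\mathcal I$, states $\mathcal S$ and actions $\mathcal A^i$, with $\mathcal A=\prod_i\mathcal A^i$. It also has costs $c^i(s,a)$, a transition kernel $P(k\mid s,a)$, and a discount factor $\gamma\in(0,1)$. We write $n=|\mathcal I|$ and $N=|\mathcal S|$. In this section the action sets may depend on the state. A stationary multi-strategy $x$ assigns a mixed action $x^i_s$ to each player and state.

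For a bounded random cost $X$ and $\alpha\in[0,1)$, let

$$\mathrm{CVaR}_\alpha(X)=\min_{\eta\in\mathbb R}\Big\{\eta+\frac{\mathbb E(X-\eta)_+}{1-\alpha}\Big\}.\tag{1}$$

This is continuous in $\alpha$ and equals $\mathbb EX$ at $\alpha=0$. For $\alpha>0$, the minimizers are exactly the *$\alpha$-quantiles* of $X$, meaning the numbers $\eta$ with $\Pr(X<\eta)\le\alpha\le\Pr(X\le\eta)$ [17].

**Assumption 1** (Spectral risk [1]). Each player has a risk measure $\rho^i=\int\mathrm{CVaR}_\alpha\,m^i(d\alpha)$, where $m^i$ is a probability measure on $[0,1)$.

Assumption 1 is in force throughout. Player $i$ is *risk-neutral* if $m^i$ is concentrated at $0$, and *risk-averse* otherwise. Her *distortion function* is

$$g^i(p)=\int\min\{p/(1-\alpha),\,1\}\,m^i(d\alpha).$$

We use the recursion on which the existence theorem of [11] is based. For $v^i\in\mathbb R^{\mathcal S}$, put

$$\psi^i_s(x_s,v^i)=\rho^i\big(c^i(s,A)+\gamma v^i(S')\big),\qquad A\sim x_s,\quad S'\sim P(\cdot\mid s,A).$$

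The map $v^i\mapsto(\psi^i_s(x_s,v^i))_s$ is monotone and is a $\gamma$-contraction in the supremum norm. Its fixed point is the discounted risk $J^i(x)$.

**Definition 1.** A stationary multi-strategy $x$ is an *$\varepsilon$-equilibrium* if $J^i_s(x)\le J^i_s(y^i,x^{-i})+\varepsilon$ for all $i$, all $s$ and all stationary $y^i$. When $\varepsilon=0$, it is a *risk-aware Markov perfect equilibrium*, or simply an *equilibrium*.

Given $x$ and $v^i=J^i(x)$, let $X^i_s(a^i)$ be the random cost-to-go $c^i(s,a^i,A^{-i})+\gamma v^i(S')$ of the pure action $a^i$.

**Lemma 1.** *Let $X$ be a mixture of bounded lotteries $X_1,\dots,X_r$ with weights $\lambda_j>0$. Then $\rho^i(X)\ge\sum_j\lambda_j\rho^i(X_j)$. If $\rho^i(X)\le\min_j\rho^i(X_j)$, then every $\rho^i(X_j)$ equals $\rho^i(X)$, and the $X_j$ have a common $\alpha$-quantile for each $\alpha\in\operatorname{supp}m^i\cap(0,1)$.*

*Proof.* The objective in (1) for $X$ is the weighted average of the objectives for the $X_j$. Hence $\mathrm{CVaR}_\alpha(X)-\sum_j\lambda_j\mathrm{CVaR}_\alpha(X_j)$ is nonnegative, and it vanishes only if those objectives have a common minimizer. Integrating over $\alpha$ gives the inequality. Under the additional hypothesis, all the risks are equal and this difference integrates to zero. Being continuous in $\alpha$, it vanishes on $\operatorname{supp}m^i$. ∎

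For CVaR, the concavity and the equality of risks are in [14]. The common quantile plays the role that the common expectation plays for the valuations in [13].

**Lemma 2.** *Let $v^i=J^i(x)$. If $x$ is an $\varepsilon$-equilibrium, then $v^i(s)\le\psi^i_s((y,x_s^{-i}),v^i)+\varepsilon$ for every mixed action $y$. Conversely, if $v^i(s)\le\rho^i(X^i_s(a^i))$ for all $i,s,a^i$, then $x$ is an equilibrium.*

*Proof.* If the first inequality fails, let player $i$ switch to $y$ at $s$ only. The new contraction $\mathcal T$ satisfies $\mathcal Tv^i\le v^i$. Its fixed point is therefore at most $\mathcal Tv^i$, which is below $v^i(s)-\varepsilon$ at $s$.

For the converse, Lemma 1 gives $\mathcal Tv^i\ge v^i$ for the contraction of every deviation. Its fixed point is therefore at least $v^i$. ∎

Thus, in an equilibrium, the actions $a^i$ that player $i$ uses at $s$ satisfy two conditions:

- **(E1)** $\rho^i(X^i_s(a^i))=v^i(s)$, and no action has smaller risk.
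- **(E2)** The lotteries $X^i_s(a^i)$ share an $\alpha$-quantile, for each $\alpha\in\operatorname{supp}m^i\cap(0,1)$.

**Purity of Stationary Equilibria.** Condition (E1) already imposes as many equations as there are unknowns in $(x,v)$. The question is when (E2) can hold without imposing a further equation.

**Assumption 2** (Non-resonance). For each risk-averse player $i$ there is $\alpha^i\in\operatorname{supp}m^i\cap(0,1)$ such that $P(T\mid s,a)\ne1-\alpha^i$ for all $s$, $a$ and $T\subseteq\mathcal S$.

**Example 1.** Assumption 2 holds for almost every kernel and for every deterministic kernel. Given any kernel, it holds for CVaR at all but finitely many levels.

**Theorem 1.** *Fix $P$, $\gamma$ and risk measures satisfying Assumptions 1 and 2. For all costs $c$ outside a Lebesgue-null set, every equilibrium has the following properties.*

*(i) If a risk-averse player $i$ randomizes at $s$, then $v^i(s)=\max X^i_s(a^i)$ for every action $a^i$ that she uses there. The maximum is attained at a single outcome $(a^{-i},k)$ of positive probability, and $g^i(P(k\mid s,a^i,a^{-i}))=1$.*

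*(ii) A risk-averse player $i$ does not randomize at $s$ if the distributions $P(\cdot\mid s,a)$, $a\in\mathcal A$, have a common support. The same holds if $g^i(P(k\mid s,a))<1$ for all $a$ and $k$.*

*(iii) If all players are risk-averse, there is no state at which all of them randomize.*

*Proof sketch.* We solve (E1) for as many cost entries as there are unknowns. This parametrizes the pairs consisting of a game and a solution of (E1) by a space with the same dimension as the space of costs. In these coordinates, (E2) is a piecewise linear equation. We show that it can hold identically on a piece only if two costs coincide or (i) holds. The full proof is in Appendix A.2. ∎

For CVaR, the second condition in (ii) says that all transition probabilities at $s$ are below $1-\alpha^i$. Almost every kernel has full support, so Fubini's theorem gives the following.

**Corollary 1.** *If all players are risk-averse, then for almost every $(c,P)$ every equilibrium is pure.*

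This also limits the algorithm RaNashQL of [11]. That algorithm seeks $Q$, $v$ and $x$ such that

$$Q^i(s,a)=\rho^i\big(c^i(s,a)+\gamma v^i(S')\big),\qquad v^i(s)=\mathbb E_{A\sim x_s}Q^i(s,A),$$

where $S'\sim P(\cdot\mid s,a)$ and $x_s$ is an ordinary Nash equilibrium of the stage game $Q(s,\cdot)$. If such an $x$ is pure, it is an equilibrium by Lemma 2. In the setting of Corollary 1, for almost every game, it is therefore an equilibrium *if and only if* it is pure.

**Sharpness.** The next example shows that Assumption 2 is needed, even with full support.

**Example 2.** Let two players use $\mathrm{CVaR}_\alpha$ with $\alpha\in(0,1)$. Take two states, $\mathrm{hi}$ and $\mathrm{lo}$, with $P(\mathrm{hi}\mid s,a)=1-\alpha$ for all $s,a$. Let the costs lie in $(0,1)$ at $\mathrm{lo}$ and in $(1+1/\gamma,\,2+1/\gamma)$ at $\mathrm{hi}$.

For any $x$, the number $v^i(s)-\gamma\rho^i(v^i(S'))$ lies in the cost range at $s$. Hence $\gamma(v^i(\mathrm{hi})-v^i(\mathrm{lo}))>1$. The upper tail of every cost-to-go is then the event $S'=\mathrm{hi}$, so $\psi^i_s=\mathbb Ec^i(s,A)+\gamma v^i(\mathrm{hi})$. By Lemma 2, the equilibria are the pairs of ordinary Nash equilibria of the two one-shot games. On an open set of costs, both players must randomize.

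The exception in Theorem 1(i) also occurs, in a class of games where existence does hold.

**Proposition 1.** *Suppose that at each state $s$ at most one player $i$ has more than one action, and that for this player $g^i(P(k\mid s,a))=1$ whenever $P(k\mid s,a)>0$. Then an equilibrium exists for all costs.*

*Proof.* The risk of each action of the mover equals its largest possible cost-to-go. Let $\Phi(x)$ consist of the multi-strategies that use only actions minimizing this quantity, computed from $J(x)$. Its values are nonempty and convex. Its graph is closed because $J$ is continuous (Appendix A.1). Kakutani's theorem gives $x\in\Phi(x)$. The risk of the mover's mixture is at most its largest outcome, which is the least risk of a pure action. Lemma 2 now applies. ∎

**Example 3.** The following game is of the type introduced in [18]. There are two states, and at state $i$ player $i$ chooses to stay or to move to the other state. She pays nothing at her own state. Player 1 pays $-1$ when player 2 stays and $+1$ when player 2 moves. Player 2 pays $+1$ when player 1 stays and $-1$ when player 1 moves.

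Strict improvements cycle through (stay, stay), (move, stay), (move, move) and (stay, move). Hence no game with nearby costs has a pure equilibrium. Each has an equilibrium by Proposition 1, and the kernel satisfies Assumption 2.

## 3 Random Markov Games

Fix $n\ge2$ players, action sets with $|\mathcal A^i|\ge2$, a discount factor, and risk measures satisfying Assumption 1. In a *random game with $N$ states*, each cost is uniform on $[0,1]$ and each row $P(\cdot\mid s,a)$ is uniform on the simplex, all independently. This is normalized Lebesgue measure on the set of games.

Let $p_N$ be the probability that an equilibrium exists. If all players are risk-neutral, then $p_N=1$ [6].

Let $\pi\in(0,1)$ be the probability that a one-shot game with these action sets and independent uniform costs has a pure Nash equilibrium. In the $2\times2$ case, two of the sixteen equally likely best-response patterns have no pure equilibrium, so $\pi=7/8$. For two players, $\pi\to1-1/e$ as both action sets grow [8].

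**Theorem 2.** *If at most one player is risk-neutral, then*

$$\lim_{N\to\infty}\frac1N\log p_N=\log\pi .$$

*Proof sketch.* At most states, the continuation risk is almost independent of the actions, and this holds simultaneously for all value functions. Since Theorem 1 excludes randomization by risk-averse players, the one-shot games at nearly all states must then have nearly pure equilibria or nearly tied costs. Conversely, strict pure equilibria at all states combine into an equilibrium with probability $e^{-o(N)}$. See Appendix A.3. ∎

The rate depends neither on $\gamma$ nor on the strength of risk aversion. The next theorem shows that non-existence persists when a small fixed error is allowed.

**Theorem 3.** *Suppose that at least one player is risk-averse. There are $\varepsilon,\kappa>0$, depending only on $\gamma$, the action sets and the risk measures, such that for all large $N$ the random game has an $\varepsilon$-equilibrium with probability at most $e^{-\kappa N}$.*

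*Proof sketch.* In a large game, the value of the next state acts as independent noise added to the current cost. Such noise can restore randomization, as in Example 2, and its law depends on the strategies. We show that its limiting support is always an interval of length $\gamma<1$. For every such noise we construct a one-shot game with no equilibrium. A typical large game contains close copies of all one-shot games. See Appendix A.4. ∎

## 4 A Queuing Control Application

In the queuing game of [11], a service provider (player 1) chooses a service rate and a router (player 2) chooses an admission rate. Player $i$ uses $\mathrm{CVaR}_{\alpha^i}$. We need only the data at the empty queue. From there the next state is $1$ with certainty, and the costs $(c^1,c^2)$ are:

| | fast admission | slow admission |
|---|---|---|
| **fast service** | $(-50,\ 50)$ | $(-80,\ 80)$ |
| **slow service** | $(-70,\ 70)$ | $(-20,\ 20)$ |

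**Theorem 4.** *If $\alpha^2>0$, or if $\alpha^1\notin\{0,2/7\}$, the queuing game has no equilibrium for any $\gamma\in(0,1)$.*

*Proof.* At the empty queue, the cost-to-go is the tabulated cost plus a constant. Best responses to pure actions are unique, and they cycle. So both players must randomize there.

Suppose $\alpha^2>0$. By (E2), the router's two actions share an $\alpha^2$-quantile. It lies in $[50,70]$, the range of the cost of fast admission, and hence strictly between the two costs of slow admission. The cost $20$ must therefore have probability exactly $\alpha^2$, and slow admission has risk $80$. Fast admission has risk at most $70$, contradicting (E1).

Suppose $\alpha^1>0$. The provider's actions share an $\alpha^1$-quantile $\eta\in[-70,-50]$. If $\eta>-70$, the same argument gives slow service the risk $-20$, while fast service has risk at most $-50$. Hence $\eta=-70$. This lies strictly between the two costs of fast service, so slow admission has probability $\alpha^1$ and fast service has risk $-50$. By (1), slow service has risk $-70+50\alpha^1/(1-\alpha^1)$. Equality forces $\alpha^1=2/7$. ∎

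Every CVaR setting in Experiment I of [11] has $\alpha^2>0$, so the strategies reported there are not equilibria in the sense of Definition 1. Their Experiment II applies risk to transitions only, and is not affected.

## 5 Conclusion

When spectral risk is applied to a player's own randomization, a stationary existence theorem cannot be recovered by assuming generic data, slight risk aversion or a suitable discount factor. With risk-averse players, almost every game has only pure equilibria, and a fraction $\pi^{N+o(N)}$ of games with costs in $[0,1]$ has any. We have not treated history-dependent strategies, or the non-spectral risk measures also admitted in [11]. The constant $\varepsilon$ in Theorem 3 comes from a compactness argument, and its best value remains open.

## A Appendix

### A.1 Spectral Risk Measures

We drop the player index. The distortion $g$ is continuous, concave and nondecreasing, with $g(0)=0$ and $g(1)=1$. For $X\ge z$, the standard distortion formula is

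$$\rho(X)=z+\int_z^\infty g(\Pr(X>t))\,dt .$$

We use three consequences.

**Fact 1.** If $X$ takes values $z_1>\dots>z_r$ with positive probabilities $p_1,\dots,p_r$, then $\rho(X)=\sum_j\mu_jz_j$, where

$$\mu_j=g(p_1+\dots+p_j)-g(p_1+\dots+p_{j-1}).$$

The vector $\mu$ is a probability vector, and $\mu_1=g(p_1)>0$.

**Fact 2.** On a fixed finite set of outcomes, $\rho$ is locally Lipschitz in the values and the probabilities, as long as all probabilities are positive. Indeed, $\rho$ is $1$-Lipschitz in the values, and $g$ is $(1/\delta)$-Lipschitz on $[\delta,1]$.

**Fact 3.** Let $d(X,Y)=\int|\Pr(X>t)-\Pr(Y>t)|\,dt$. If $X$ and $Y$ take values in one interval of length $L$, then

$$|\rho(X)-\rho(Y)|\le L\,g\big(d(X,Y)/L\big).$$

This follows from $|g(p)-g(q)|\le g(|p-q|)$ and Jensen's inequality.

By Fact 3, $\rho$ is weakly continuous on the laws on a compact interval. Hence $J$, being the fixed point of a contraction that varies continuously, is continuous in $(x,c,P)$. The games having an $\varepsilon$-equilibrium therefore form a closed set. Those having an equilibrium in which a given player randomizes form a $\sigma$-compact set. In particular, both sets are measurable.

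### A.2 Proof of Theorem 1

There are finitely many systems of supports $B=(B^i_s)$, so we fix one and consider equilibria with exactly these supports. Let $\mathcal X_B$ be the corresponding product of open simplices. We discard at once the null set of costs for which two entries of some $c^i(s,\cdot)$ coincide.

In this proof, $a$ denotes an action of player $i$ and $b$ a profile of her opponents. For $a\in B^i_s$, the *outcomes* of $a$ are the pairs $(b,k)$ with $b\in\prod_{j\ne i}B^j_s$ and $P(k\mid s,a,b)>0$. They have positive probability for every $x\in\mathcal X_B$.

**Step 1: Solve the indifference equations for the costs.** For each $i$ and $s$, fix a reference profile $b^i_s\in\prod_{j\ne i}B^j_s$. Let $\mathcal C_0$ be the subspace of cost arrays $\bar c$ with $\bar c^i(s,a,b^i_s)=0$ for all $i$, $s$ and $a\in B^i_s$. Put

$$\Omega=\mathcal X_B\times\mathbb R^{nN}\times\mathcal C_0 .$$

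The codimension of $\mathcal C_0$ is $\sum_{i,s}|B^i_s|=\dim\mathcal X_B+nN$. So $\Omega$ has the same dimension as the space of all costs.

For $(x,v,\bar c)\in\Omega$ and $a\in B^i_s$, let $\bar X^i_s(a)$ take the value $\bar c^i(s,a,b)+\gamma v^i(k)$ at the outcome $(b,k)$, which has probability $x^{-i}_s(b)P(k\mid s,a,b)$. Here $v$ is a free variable. Define $c=\Psi(x,v,\bar c)$ by

$$c^i(s,a,b)=\bar c^i(s,a,b)+v^i(s)-\rho^i\big(\bar X^i_s(a)\big)\qquad\text{for }a\in B^i_s\text{ and all }b,\tag{2}$$

and by $c^i(s,a,b)=\bar c^i(s,a,b)$ for $a\notin B^i_s$. By Fact 2, $\Psi$ is locally Lipschitz. Since the dimensions agree, it maps null sets to null sets.

Suppose that $c$ has an equilibrium $x\in\mathcal X_B$ with values $v$. For each $a\in B^i_s$, subtract $c^i(s,a,b^i_s)$ from $c^i(s,a,\cdot)$ to obtain $\bar c\in\mathcal C_0$. Then (E1) gives $c=\Psi(x,v,\bar c)$. We may therefore assume that $(x,v,\bar c)$ avoids any prescribed null subset of $\Omega$.

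**Step 2: Remove three null sets.** We do the following for every risk-averse $i$, every $s$, and all distinct $a,a'\in B^i_s$.

First, remove the points at which some set of outcomes of $a$ has probability exactly $1-\alpha^i$. This is the zero set of a polynomial

$$\sum_b x^{-i}_s(b)\,P(T_b\mid s,a,b)-(1-\alpha^i),\qquad T_b\subseteq\mathcal S.$$

By Assumption 2, the polynomial is nonzero at the vertices of the closure of $\mathcal X_B$. Its zero set is therefore null.

Second, remove the points at which two outcomes of $a$ have the same value. Distinct outcomes give distinct linear forms in $(v,\bar c)$, so this removes finitely many hyperplanes.

At the remaining points, $\bar X^i_s(a)$ has a unique $\alpha^i$-quantile, which is the value of a single outcome.

Third, consider any orderings of the outcomes of $a$ and of $a'$, and any marked outcomes $o$ of $a$ and $o'$ of $a'$. The orderings determine weight vectors $\mu,\mu'$ as in Fact 1, which depend continuously on $x$. Let $z,z'$ be the vectors of outcome values, and put

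$$\Lambda_x(v,\bar c)=\langle\mu-\delta_o,\,z\rangle-\langle\mu'-\delta_{o'},\,z'\rangle,$$

where $\delta_o$ is the unit mass at $o$. For fixed $x$, this is a linear form in $(v,\bar c)$. Remove the points at which $\Lambda_x(v,\bar c)=0$ although $\Lambda_x$ is not the zero form. This Borel set is null by Fubini's theorem. There are finitely many choices of orderings and marks.

**Step 3: Analyze the remaining equilibria.** Suppose that a risk-averse player $i$ uses distinct actions $a,a'$ at $s$. Take the true orderings of their outcomes, and let $o=(b,k)$ and $o'=(b',k')$ be their quantile outcomes.

The difference between risk and quantile is unchanged by adding a constant. By (E1) and (E2), it is the same for both actions. Thus $\Lambda_x(v,\bar c)=0$, and Step 2 shows that $\Lambda_x$ is the zero form.

Condition (E2) reads

$$c^i(s,a,b)+\gamma v^i(k)=c^i(s,a',b')+\gamma v^i(k').$$

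No two entries of $c^i(s,\cdot)$ coincide, so $k\ne k'$. The coefficient of $v^i(k)$ in $\Lambda_x$ is then

$$\gamma\Big(\sum_{\tilde b}\mu(\tilde b,k)-1-\sum_{\tilde b}\mu'(\tilde b,k)\Big).$$

Since it vanishes, $\mu$ is concentrated on outcomes with next state $k$.

For $\tilde b\ne b^i_s$, the coefficient of $\bar c^i(s,a,\tilde b)$ is the mass that $\mu-\delta_o$ gives to the profile $\tilde b$. These masses vanish. The total mass of $\mu-\delta_o$ is zero, so its mass at $b^i_s$ vanishes too. Hence $\mu$ is also concentrated on outcomes with profile $b$, and therefore $\mu=\delta_o$.

By Fact 1, the largest outcome has positive weight, so it is $o$. It follows that $v^i(s)=\max X^i_s(a)$ and

$$1=g^i\big(x^{-i}_s(b)P(k\mid s,a,b)\big)\le g^i\big(P(k\mid s,a,b)\big).$$

This proves (i).

**Step 4: Deduce (ii) and (iii).** Suppose that the rows at $s$ have a common support $T$. Then

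$$\max X^i_s(a)=\max_b c^i(s,a,b)+\gamma\max_{k\in T}v^i(k),$$

where $b$ ranges over the opponents' support. By (i), randomization would force two entries of $c^i(s,\cdot)$ to coincide. The second case of (ii) is immediate from (i).

Suppose now that all players are risk-averse and all randomize at $s$. By (i), we may replace $\rho^i(\bar X^i_s(a))$ by $\max\bar X^i_s(a)$ in (2), at this state and for every player. The modified map is locally Lipschitz and does not involve $x_s$. It is thus defined on a space of dimension smaller than that of the costs, so its image is null. Removing these finitely many images proves (iii). ∎

### A.3 Proof of Theorem 2

Put $L=1/(1-\gamma)$ and $D=n|\mathcal A|$. All value functions take values in $[0,L]$, and the costs at one state form a point $c(s)\in[0,1]^D$.

Let $U$ be the uniform distribution on $\mathcal S$. For $w\in\mathbb R^{\mathcal S}$, let $\rho^i_{s,a}(w)$ and $\rho^i_U(w)$ be the risks of $w$ under $P(\cdot\mid s,a)$ and under $U$. Let $d_{s,a}(w)$ be the distance $d$ between these two laws of $w$.

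**Step 1: Control all value functions at once.** Define

$$\Delta=\max_{T\subseteq\mathcal S}\ \frac1{N|\mathcal A|}\sum_{s,a}\big|P(T\mid s,a)-U(T)\big| .$$

**Lemma 3.** *For all $\delta,K>0$, we have $\Pr(\Delta>\delta)\le e^{-KN}$ for all large $N$.*

*Proof.* Fix a nonempty proper subset $T$ and put $M=N|\mathcal A|$. The $M$ variables $P(T\mid s,a)$ are independent Beta variables with mean $U(T)$ and variance at most $1/(4N)$. Each deviates from its mean by more than $\delta/2$ with probability at most $1/(\delta^2N)$. If the average deviation exceeds $\delta$, at least $\delta M/2$ of them do so. A union bound gives, for large $N$,

$$\Pr(\Delta>\delta)\le2^N\,2^M(\delta^2N)^{-\delta M/2},$$

which decays faster than any exponential. ∎

Given value functions $v^i$, put $e(s)=\sum_{i,a}d_{s,a}(v^i)$. Apply the definition of $\Delta$ to the sets $\{v^i>t\}$ and integrate over $t\in[0,L]$. This gives

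$$\frac1N\sum_se(s)\le DL\Delta .\tag{3}$$

Inequality (3) holds even when $v$ depends on $P$.

**Step 2: Prove the upper bound.** Fix $\delta\in(0,1/2)$. Let $F_\delta\subseteq[0,1]^D$ consist of the one-shot games that have a pure $\delta$-equilibrium, or in which two costs of one player differ by at most $\delta$. Its volume $\pi_\delta$ decreases to $\pi$ as $\delta\downarrow0$.

By Fact 3, there is $\theta>0$ such that $e(s)\le\theta$ implies

$$|\rho^i_{s,a}(v^i)-\rho^i_U(v^i)|\le\delta/2\qquad\text{for all }i,a.$$

Suppose that $\Delta\le\theta\delta/(DL)$ and that $x$ is an equilibrium with values $v$. By (3), at most $\delta N$ states have $e(s)>\theta$. Almost surely $P$ has full support and satisfies Assumption 2. By Theorem 1, almost surely no risk-averse player randomizes.

Consider a state with $e(s)\le\theta$. If $x_s$ is pure, then by (E1) it is a $\delta$-equilibrium of $c(s)$. Otherwise, the single risk-neutral player randomizes against pure actions, and by (E1) two of her costs differ by at most $\delta$. In both cases $c(s)\in F_\delta$.

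The points $c(s)$ are independent. Hence, for every $K$ and all large $N$,

$$p_N\le e^{-KN}+\binom N{\lfloor\delta N\rfloor}\pi_\delta^{(1-\delta)N}\le e^{-KN}+e^{H(\delta)N}\pi_\delta^{(1-\delta)N},$$

where $H$ is the binary entropy in natural units. Take $K>-\log\pi$, let $N\to\infty$, and then let $\delta\downarrow0$. We obtain $\limsup N^{-1}\log p_N\le\log\pi$.

**Step 3: Prove the lower bound.** Let $G_\delta$ consist of the one-shot games with a pure profile from which every unilateral deviation raises the deviator's cost by at least $\delta$. Its volume $\pi'_\delta$ increases to $\pi$ as $\delta\downarrow0$. With probability $(\pi'_\delta)^N$, every $c(s)$ lies in $G_\delta$. Fix such costs, and let $x$ play such a profile $a(s)$ at each state. Put

$$f^i(s)=c^i(s,a(s)),\qquad w^i=f^i+\frac{\gamma}{1-\gamma}\rho^i_U(f^i).$$

Then $w^i=f^i+\gamma\rho^i_U(w^i)$, and $w^i$ does not depend on $P$.

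The range of $w^i$ has length at most one. The variance bound in Lemma 3 therefore gives $\mathbb E\,d_{s,a}(w^i)\le1/(2\sqrt N)$. Put $\theta=(1-\gamma)\delta/2$. By Fact 3 and Markov's inequality, each row satisfies

$$|\rho^i_{s,a}(w^i)-\rho^i_U(w^i)|\le\theta\qquad\text{for all }i\tag{4}$$

with probability $1-o(1)$, uniformly in the costs. The rows are independent, so all of them satisfy (4) with probability $e^{-o(N)}$.

On this event, the contraction defining $v^i=J^i(x)$ moves $w^i$ by at most $\gamma\theta$. Hence $\|v^i-w^i\|_\infty\le\gamma\theta/(1-\gamma)$, and

$$|\rho^i_{s,a}(v^i)-\rho^i_U(w^i)|\le\frac{\theta}{1-\gamma}=\frac\delta2\qquad\text{for all }i,s,a.$$

A pure deviation raises the current cost by at least $\delta$ and lowers the continuation term by at most $\gamma\delta$. By Lemma 2, $x$ is an equilibrium. Thus $p_N\ge(\pi'_\delta)^Ne^{-o(N)}$, and letting $\delta\downarrow0$ completes the proof. ∎

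### A.4 Proof of Theorem 3

We keep the notation of Appendix A.3 and let player 1 be risk-averse. Partition $[0,1]^D$ into dyadic cubes of side $2^{-j}$. Call a game *$j$-typical* if

- each of these cubes contains $c(s)$ for at least $2^{-jD}N/2$ states, and
- $\Delta\le2^{-j(D+1)}$.

By Hoeffding's inequality and Lemma 3, for each $j$ there is $\kappa>0$ such that the random game is $j$-typical with probability at least $1-e^{-\kappa N}$ for large $N$. It suffices to find $j$ such that no $j$-typical game has a $(1/j)$-equilibrium.

Suppose there is no such $j$. For every $j$, choose a $j$-typical game with costs $c_j$ and a $(1/j)$-equilibrium $x_j$ with values $v_j$. Let $e_j$ be the associated function in (3). Along a subsequence, the law of $v^i_j$ under $U$ converges weakly, for each $i$, to the law of a random variable $V^i\in[0,L]$.

**Step 1: Show that the support of $V^1$ is an interval of length one.** Put $K=\gamma\rho^1(V^1)$. Let $S'$ be the successor of $s$ under $x_j$. By monotonicity of $\rho^1$,

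$$\min_ac^1_j(s,a)\ \le\ v^1_j(s)-\gamma\rho^1\big(v^1_j(S')\big)\ \le\ \max_ac^1_j(s,a).\tag{5}$$

The law of $S'$ is a mixture of the rows at $s$. So the law of $v^1_j(S')$ is within distance $e_j(s)$ of the law of $v^1_j$ under $U$. By (3), all but a vanishing fraction of the states have $e_j(s)\le2^{-j}$. On those states, Fact 3 gives $\gamma\rho^1(v^1_j(S'))=K+o(1)$ uniformly. By (5), $V^1$ takes values in $[K,K+1]$.

Now fix $t\in[0,1]$ and an integer $h\ge1$. For every $j\ge h$, the cube of side $2^{-h}$ containing $(t,\dots,t)$ holds the costs of at least a fraction $2^{-hD}/2$ of the states. By (5), all but a vanishing fraction of these states satisfy $|v^1_j(s)-K-t|\le2^{1-h}$. Weak convergence gives

$$\Pr\big(|V^1-K-t|\le2^{1-h}\big)>0 .$$

Since $t$ and $h$ are arbitrary, the support of $V^1$ is exactly $[K,K+1]$.

**Step 2: Show that every one-shot game with this noise has an equilibrium.** Let $C\in[0,1]^D$. Consider the one-shot game in which player $i$ minimizes $\rho^i(C^i(A)+\gamma V^i)$, with $V^i$ independent of $A$.

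By (3) and typicality, the cube of side $2^{-j}$ containing $C$ holds the costs of a state $s_j$ with $e_j(s_j)\le2DL\,2^{-j}$. For each profile $a$, the cost-to-go at $(s_j,a)$ therefore converges in law to $C^i(a)+\gamma V^i$.

Along a further subsequence, the mixed actions of $x_j$ at $s_j$ converge to a profile $\xi$. By Lemma 2, no one-step deviation at $s_j$ gains more than $1/j$. Passing to the limit with Fact 3 shows that $\xi$ is an equilibrium of the one-shot game.

**Step 3: Construct a one-shot game with this noise and no equilibrium.** The variable $W=\gamma(V^1-K)$ has support $[0,\gamma]$. Fix $\alpha\in\operatorname{supp}m^1\cap(0,1)$. The support has no gaps, so $W$ has a unique $\alpha$-quantile $\eta\in[0,\gamma]$.

Fix $\ell\in(\gamma,1)$. Let $Y_q=W+\ell Z_q$, where $Z_q$ is an independent Bernoulli variable with mean $q$. Choose $\sigma$ such that

$$\gamma<\eta+\sigma<\ell,\qquad\sigma\ne\rho^1(Y_{1-\alpha})-\rho^1(W).\tag{6}$$

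Then $0<\sigma<\ell$. On their first two actions, give players 1 and 2 the following costs:

| | left | right |
|---|---|---|
| **safe** | $(\sigma,\ 0)$ | $(\sigma,\ 1/2)$ |
| **risky** | $(0,\ 1/2)$ | $(\ell,\ 0)$ |

Either of these players pays $1$ when she uses any other action. She pays $0$ when she uses one of her first two actions and her opponent does not. The remaining players have zero costs, and their actions have no effect.

By Step 2 this game has an equilibrium, and by Lemma 1 it uses only optimal actions. The actions of cost $1$ are strictly worse than the first two, so they are not used. In the table, best responses to pure actions are unique and they cycle. Hence player 1 uses both safe and risky.

Let $q$ be the probability of right. Up to a common constant, player 1's two lotteries are $W+\sigma$ and $Y_q$. By Lemma 1, they have equal risk and a common $\alpha$-quantile, which must be $\eta+\sigma$. By (6), this point lies in the interval $(\gamma,\ell)$, where $Y_q$ has no mass. Therefore

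$$\Pr(Y_q<\eta+\sigma)=\Pr(Y_q\le\eta+\sigma)=1-q,$$

which forces $q=1-\alpha$. Equality of the risks now gives $\sigma=\rho^1(Y_{1-\alpha})-\rho^1(W)$, contradicting (6). ∎
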